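# Sharp Oversmoothing Rates in Deep Transformers via a Higher-Order Hopf Inequality: From One Mode to the Whole Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention tends to erase the differences between tokens as a Transformer grows deeper. Wang et al. (2022) described this as low-pass filtering and bounded the high-frequency gain of a layer whose logits have magnitude at most $\alpha$. Their bound, like the classical contraction estimates of Birkhoff, Dobrushin and Hopf, gives a single rate for the entire high-frequency subspace. In this paper, we obtain **a separate rate for every mode** under the same hypothesis. With $R=e^{2\alpha}$, the $k$-th high-frequency singular value of a product of attention matrices decays at least at rate $(R-1)/(R+k)$ for $k\le R$, and at least at rate $\sinh\alpha/\sqrt k$ for $k\ge R$. For $k\le R$, our bound is **attained at every depth, constant included**, whenever $k+1$ divides the number of tokens. For larger $k$, the rate is within 6% of the best one that is independent of sequence length. The main tool is an extension of Hopf's inequality from the second eigenvalue of a positive matrix to all of its eigenvalues and singular values. We deduce how many feature directions can survive infinite depth, and a sharper estimate for blocks with multiple heads, skip connections and feed-forward networks.

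## 1 Introduction

Transformers (Vaswani et al., 2017) and Vision Transformers (Dosovitskiy et al., 2021) mix tokens by repeated weighted averaging. At large depth, this averaging can make the tokens indistinguishable (Dong et al., 2021). Wang et al. (2022) studied the effect by splitting the features into a constant part and a high-frequency part $\mathcal{HC}[X]$. Their Theorem 3 states that a self-attention layer on $n$ tokens, with logits in $[-\alpha,\alpha]$, satisfies

$$
\|\mathcal{HC}[\mathrm{SA}(X)]\|_F\le \Gamma\,\|W_V\|_2\,\|\mathcal{HC}[X]\|_F,
\qquad \Gamma=\sqrt{\frac{ne^{2\alpha}}{e^{2\alpha}+n-1}}. \tag{1}
$$

Since $\Gamma\ge1$, any decay certified by (1) comes from the value matrix. The classical theory of positive matrices does better at large depth: Hopf's inequality (Hopf, 1963) gives the rate $\tanh\alpha$, which is optimal for the slowest direction. However, a network that keeps one direction and loses all the others has still lost almost all of its rank. To measure this loss, one needs the rates of the remaining directions.

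In this paper, we establish those rates. The hypothesis is that of (1), and the attention matrices may depend arbitrarily on the layer and on the input. Our contributions are the following.

- We extend Hopf's inequality to the whole spectrum (Theorem 1). In particular, a positive matrix with entries in $[m,M]$ satisfies the sharp bound
$$|\lambda_{k+1}|\le\frac{M-m}{M+km}\,\lambda_1\qquad(1\le k\le M/m).$$
Hopf's inequality is the case $k=1$.
- We bound every high-frequency singular value of an $L$-layer attention stack (Theorem 2), and construct stacks attaining the bound for $k\le e^{2\alpha}$ (Theorem 3). The case $k=L=1$ replaces $\Gamma$ by a smaller constant, which is optimal for every even $n$.
- We count the modes that can survive infinite depth (Corollary 4), improve the estimates of Wang et al. for complete blocks (Proposition 5), and determine how much rescaling their AttnScale method requires (Corollary 6).

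## 2 How Much of the Spectrum Survives Depth?

### 2.1 Notation and Preliminaries

The rows of $X\in\mathbb R^{n\times d}$ are the tokens, and $n\ge2$. Singular values are ordered as $s_1\ge s_2\ge\cdots$, and eigenvalues as $|\lambda_1|\ge|\lambda_2|\ge\cdots$. We write
$$G_k(M)=\big(s_1(M)\cdots s_k(M)\big)^{1/k},$$
so that $s_k(M)\le G_k(M)\le\|M\|_2$.

**Attention stacks.** Fix $\alpha>0$ and put $R=e^{2\alpha}$. With softmax acting on rows, let
$$\mathcal A=\{\mathrm{softmax}(P):P\in\mathbb R^{n\times n},\ \max_{i,j}|P_{ij}|\le\alpha\}.$$
An attention stack is a sequence
$$X_l=A_lX_{l-1}W_l,\qquad A_l\in\mathcal A,\quad W_l\in\mathbb R^{d\times d}. \tag{2}$$
Dot-product attention uses $P=XW_Q(XW_K)^T/\sqrt d$. If all tokens have norm at most $\gamma$, one may take $\alpha=\gamma^2\|W_QW_K^T\|_2/\sqrt d$. Our upper bounds hold however the logits are computed.

**High-frequency modes.** Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. Following Wang et al., $\mathcal{HC}[X]=\Pi X$ is what remains after the zero Fourier frequency is removed. By its *$k$-th mode* we mean its $k$-th singular direction, which need not be a Fourier basis vector. The amplitude $s_k(\mathcal{HC}[X])$ is the spectral-norm distance from $\mathcal{HC}[X]$ to the matrices of rank less than $k$.

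**Definition 1.** For $1\le k\le n-1$, the *rate* and the *first-layer gain* of mode $k$ are

$$
\tau_k=\begin{cases}\dfrac{R-1}{R+k},&k\le R,\\[3mm] \dfrac{R-1}{2\sqrt{Rk}},&k\ge R,\end{cases}
\qquad
\kappa_k=\begin{cases}\displaystyle\max_{j\in\{1,\dots,n\}}\sqrt{\frac{nj}{k+1}}\,\frac{R-1}{n+(R-1)j},&k\le R-2,\\[3mm] \tau_k,&k>R-2.\end{cases}
$$

The rates decrease strictly with $k$, starting from $\tau_1=\tanh\alpha$. For $k\le R-2$, the AM–GM inequality gives
$$\kappa_k\le\sqrt{\frac{R-1}{4(k+1)}}, \tag{3}$$
and $\kappa_k$ tends to the right side as $n\to\infty$.

### 2.2 Self-Attention Damps Each Mode at Its Own Rate

We start with one positive matrix.

**Theorem 1 (higher-order Hopf inequality).** *Let $B\in\mathbb R^{n\times n}$, and suppose there are positive vectors $x,y$ with*
$$x_iy_j\le B_{ij}\le R\,x_iy_j\qquad\text{for all }i,j. \tag{4}$$
*Then, for $1\le k\le n-1$,*
$$
\frac1k\sum_{i=2}^{k+1}s_i(B)^2\le\tau_k^2\,s_1(B)^2,
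\qquad
\frac1k\sum_{i=2}^{k+1}|\lambda_i(B)|^2\le\tau_k^2\,\lambda_1(B)^2.
$$
*In particular, every $A\in\mathcal A$ satisfies $|\lambda_{k+1}(A)|\le\tau_k$.*

The proof is in Appendix B.1. We subtract $xy^T$ from $B$ and bound the spectrum of the remainder using the positivity of its resolvent. A determinant identity then accounts for the part of that spectrum which is absorbed by the leading singular value of $B$.

Condition (4) is preserved by positive row and column scalings. This lets us choose a different weighted norm at each layer, and leads to our main result.

**Theorem 2 (smoothing rate of every mode).** *For $L\ge1$, $A_1,\dots,A_L\in\mathcal A$ and $1\le k\le n-1$,*
$$s_k(\Pi A_L\cdots A_1)\le G_k(\Pi A_L\cdots A_1)\le\kappa_k\,\tau_k^{L-1}. \tag{5}$$
*Consequently, with $W=W_1\cdots W_L$ and $k\le\min(n-1,d)$, the stack (2) satisfies*
$$G_k(\mathcal{HC}[X_L])\le\kappa_k\,\tau_k^{L-1}\,G_k(W)\,G_k(\mathcal{HC}[X_0]), \tag{6}$$
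$$\|\mathcal{HC}[X_L]\|_F\le\kappa_1(\tanh\alpha)^{L-1}\,\|W\|_2\,\|\mathcal{HC}[X_0]\|_F. \tag{7}$$

See Appendix B.2 for the proof. Already at $L=1$, (7) improves (1) for every $n$ and $\alpha$. If $R<3$, then $\kappa_1<1/2$, whereas $\Gamma\ge1$. If $R\ge3$, a maximizing $j$ gives
$$
\kappa_1^2=\frac12\cdot\frac{n(R-1)}{n+(R-1)j}\cdot\frac{(R-1)j}{n+(R-1)j}<\frac{\Gamma^2}{2}.
$$
At depth $L$, the factor $\Gamma^L$ obtained by iterating (1) becomes $\kappa_1\tau_1^{L-1}$. Each further mode has a strictly smaller rate.

We next ask whether these bounds can be lowered.

**Theorem 3 (optimality).**

*(a) Let $k\le R$, and let $k+1$ divide $n$. For every $L$, there are $A_1,\dots,A_L\in\mathcal A$ giving equality throughout (5). Equality in (6), with both sides nonzero, is attained by dot-product attention with $d=n$. Both inequalities of Theorem 1 are attained by a matrix in $\mathcal A$. For even $n$, (7) is attained as well.*

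*(b) Let $k>R$. There is $\theta_k\in[2\sqrt2/3,\,1]$ such that, for infinitely many $n$ and every $L$, some $A_1,\dots,A_L\in\mathcal A$ satisfy*
$$s_k(\Pi A_L\cdots A_1)=(\theta_k\tau_k)^L.$$
*Here $\theta_k=1$ if $(k+1)/(R+1)$ is an integer, and $\theta_k\to1$ as $k\to\infty$ with $R$ fixed.*

The constructions are in Appendix B.3. As one consequence, $\|\Pi A\|_2<1$ holds for all $n$ and all $A\in\mathcal A$ if and only if $\alpha<\log3$. Sufficiency follows from Definition 1 and (3). For necessity, $n=8$ and $j=1$ give $\kappa_1\ge1$ when $R\ge9$.

Value matrices of norm larger than one can offset the damping, but only for a limited number of modes.

**Corollary 4 (number of surviving modes).** *Suppose $\|W_l\|_2\le\sigma$ in (2), where $\sigma>0$, and put*
$$
k_*=\begin{cases}\sigma(R-1)-R,&\sigma\le 2R/(R-1),\\ \sigma^2\sinh^2\alpha,&\sigma\ge 2R/(R-1).\end{cases}
$$
*For every mode $k>k_*$, the amplitude $s_k(\mathcal{HC}[X_L])$ tends to zero exponentially in $L$.*

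*Conversely, let $1\le k\le\min(k_*,R)$ and let $k+1$ divide $n$. Then some dot-product attention layer with $d=k+1$ and $\|W_V\|_2\le\sigma$ has a fixed point $X$ whose logits lie in $[-\alpha,\alpha]$ and for which $\operatorname{rank}\mathcal{HC}[X]=k$.*

The proof is in Appendix B.4. For example, $\alpha=2$ and $\sigma=1.1$ give $k_*\approx4.36$. At most four high-frequency modes survive, however large $n$ and $d$ are, and four can survive. In this example $\sigma\tanh\alpha>1$, so no bound using a single rate can certify any decay.

### 2.3 Mechanisms Around the Attention Matrix

We now add the components considered in Section 2.3 of Wang et al. Let
$$
X_l=F_l\Big(\beta X_{l-1}+\sum_{h=1}^HA_{l,h}X_{l-1}W_V^{l,h}W_O^{l,h}\Big),\qquad A_{l,h}\in\mathcal A. \tag{8}
$$
Here $\beta\in\{0,1\}$ switches the skip connection, and $F_l$ applies one $\sigma_3$-Lipschitz map to every token. Assume $\|W_V^{l,h}\|_2\le\sigma_1$ and $\|W_O^{l,h}\|_2\le\sigma_2$, and put $\eta=\sigma_1\sigma_2H$.

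**Proposition 5 (complete blocks).** *For $L\ge1$, the stack (8) satisfies*
$$
\|\mathcal{HC}[X_L]\|_F\le\sigma_3^L\Big[\beta+\frac{\kappa_1}{\tau_1}\big((\beta+\eta\tau_1)^L-\beta\big)\Big]\|\mathcal{HC}[X_0]\|_F.
$$
*For even $n$, the bound is attained if $\beta=0$ or $R\le3$. Otherwise it is attained up to the factor $\kappa_1/\tau_1$, which does not depend on $L$.*

Appendix C contains the proof.

**What do multiple heads change?** They replace the norm of the value matrix by $\eta$. They can also create new directions, because different heads use different attention matrices. For this reason we claim only the Frobenius estimate for (8).

**What does the skip connection change?** It raises the worst-case rate from $\eta\tanh\alpha$ to $1+\eta\tanh\alpha$. The corresponding rate of Wang et al. is $1+\eta\Gamma$, which tends to $1+\eta e^\alpha$ for long sequences.

**Can a feed-forward network renew the first-layer gain?** It cannot. Even with nonlinear maps between the attention layers, $\kappa_1$ occurs only once in the bound.

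### 2.4 Connections to Earlier Theory

The closest mathematical result is that of Hopf (1963), which is closely tied to the contraction theorem of Birkhoff (1957); see also Han and Han (2019). It states that a matrix with entries in $[m,M]$, where $m>0$, satisfies $|\lambda_2|\le\frac{M-m}{M+m}\lambda_1$. Its oscillation form shows that each $A\in\mathcal A$ contracts $\max_i z_i-\min_i z_i$ by the factor $\tanh\alpha$. Comparing norms gives
$$\|\Pi A_L\cdots A_1\|_2\le\sqrt{n/2}\,(\tanh\alpha)^L.$$
The rate $\tau_1$ is therefore classical. To our knowledge, the sharp rates for $k\ge2$ and the exact constants at finite depth are new.

For attention networks, Wu et al. (2024) prove exponential collapse under general masks, assuming bounded query and key matrices and bounded products of value matrices. For full attention their rate is $1-\epsilon$, where $\epsilon\le1/n$ bounds the attention entries from below. Rola (2026) characterizes equality in a layerwise Dobrushin estimate for attention rollout. Both works measure the distance to complete collapse by one number. Our rates do not depend on $n$, and Corollary 4 remains informative when complete collapse fails.

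Dong et al. (2021) obtain doubly exponential collapse of dot-product attention under a smallness condition on the weights and the initial residual. Their estimate is faster in that regime. Theorem 2 needs no such condition, and the fixed points of Corollary 4 show that collapse can fail without one.

## 3 AttnScale and FeatScale: How Much Scaling Is Needed?

Wang et al. proposed two remedies for oversmoothing. AttnScale replaces $A$ by
$$\hat A=\tfrac1n\mathbf 1\mathbf 1^T+(1+\omega)\big(A-\tfrac1n\mathbf 1\mathbf 1^T\big),$$
where $\omega$ is learned.

**Corollary 6.** *With parameters $\omega_1,\dots,\omega_L$,*
$$s_k(\Pi\hat A_L\cdots\hat A_1)\le\kappa_k\tau_k^{L-1}\prod_{l=1}^L|1+\omega_l|.$$
*Equality is attained under the conditions of Theorem 3(a).*

*Proof.* We have $\Pi\hat A=(1+\omega)\Pi A=(1+\omega)\Pi A\Pi$. Hence the matrix on the left equals $\prod_l(1+\omega_l)\,\Pi A_L\cdots A_1$, and Theorems 2 and 3 apply. ∎

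Thus, for $k\le R$, a constant $\omega\ge0$ can keep $k$ modes of the product from vanishing only if $\omega\ge(k+1)/(R-1)$. When $n-1\ge R$, a single rescaled matrix can pass all high-frequency signals without attenuation only if $|1+\omega|\ge\sqrt{n-1}/\sinh\alpha$.

FeatScale multiplies the high-frequency output on the right by $I+\operatorname{diag}(t_l)$, with $t_l$ learned. It also rescales the constant part, which $\Pi A$ annihilates at the next layer. Therefore (6) and (7) hold with $W_l(I+\operatorname{diag}(t_l))$ in place of $W_l$.

## 4 Related Work

**Spectra of attention.** Dovonon et al. (2024) analyze a residual model with fixed attention and weights, and show that oversmoothing is not inevitable there. Li and Yao (2026) describe the spectrum of attention with diagonal logits, using a diagonal-plus-rank-one decomposition and interlacing. Our proof also begins with a rank-one splitting and interlacing, but it treats arbitrary bounded logits.

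**Positive matrices.** Subtracting a rank-one minorant is Doeblin's classical device; see Seneta (2006) for the theory of products of stochastic matrices. For $k\ge R$, Theorem 1 comes from a Frobenius-norm estimate, in the spirit of Nikiforov's (2015) bounds on the $k$-th singular value of a graph. For $k<R$, that estimate is not sharp. The reduction to $k+1$ points in Lemma 8 is borrowed from the standard proof of Jung's theorem on enclosing balls.

**Private channels.** Stochastic matrices with bounded entry ratios are central to local differential privacy. Our extremal examples are adapted from randomized response (Kairouz et al., 2016) and subset selection (Ye and Barg, 2018). The constant $(R-1)^2/(4R)$ and the transition between these two families also occur in private frequency estimation. In that problem the transition depends on the size of the input alphabet. In Theorem 1 it depends on the index of the singular value, and the matrix may have any size.

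## 5 Conclusion

We have replaced the single smoothing estimate of Wang et al. by an estimate for every mode and every depth, under the same bound on the logits. It is attained for $k\le e^{2\alpha}$ when $k+1$ divides $n$, and it limits the number of feature directions that a deep attention stack can retain. Two questions remain open: the exact rate for those $k>e^{2\alpha}$ where Theorem 3(b) leaves a gap, and a mode-by-mode analogue for multi-head attention.

## A More Preliminaries

**Standard facts.** We use the following results (Seneta, 2006; Bhatia, 1997).

- *Perron–Frobenius.* A positive square matrix has positive left and right eigenvectors for its spectral radius. Every positive eigenvector belongs to that eigenvalue.
- *Monotonicity and interlacing.* If $M\preceq M'$ are symmetric, each ordered eigenvalue of $M$ is at most the corresponding one of $M'$. If a symmetric matrix has eigenvalues $t_1\ge t_2\ge\cdots$, those of its compression to a hyperplane satisfy $t_i\ge t_i'\ge t_{i+1}$.
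- *Horn.* $G_k(MM')\le G_k(M)G_k(M')$.
- *Ky Fan and Weyl.* The sum $\sum_{i\le k}s_i(M)^2$ is the maximum of $\|MV\|_F^2$ over matrices $V$ with $k$ orthonormal columns. For square $M$, it is at least $\sum_{i\le k}|\lambda_i(M)|^2$.
- *Karamata.* Let $a,b\in\mathbb R^m$ have equal sums. Suppose that, for each $j$, any $j$ entries of $a$ sum to at most the sum of the $j$ largest entries of $b$. Then $\sum_i\psi(a_i)\le\sum_i\psi(b_i)$ for every convex $\psi$.

**Weighted centering.** For a probability vector $\mu$, define
$$C_\mu=\operatorname{diag}(\sqrt\mu)\,(I-\mathbf 1\mu^T).$$
For uniform $\mu$, we have $\sqrt n\,C_\mu=\Pi$. If $Z$ has rows $z_i$ and $\bar z=\sum_i\mu_iz_i$, then
$$\|C_\mu Z\|_F^2=\sum_i\mu_i\|z_i-\bar z\|_2^2=\frac12\sum_{i,j}\mu_i\mu_j\|z_i-z_j\|_2^2. \tag{9}$$

## B Deferred Proofs

### B.1 Proof of Theorem 1

The theorem follows from a family of inequalities, each of which involves the entire spectrum.

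**Lemma 7.** *Let $B$ satisfy (4) and $s_1(B)=1$, and write $\rho_i=s_{i+1}(B)$. Let $0<c<R$ and $\zeta=\sqrt{R^2-c^2}/(R-1)$. Then $\zeta\rho_1<1$ and*
$$\sum_{i=1}^{n-1}\frac{\rho_i^2}{1-\zeta^2\rho_i^2}\le\frac{(R-1)^2}{2(R+c)}.$$

*Proof.* Put $D=B-xy^T$. By (4), entrywise,
$$0\le D\le(R-1)xy^T,\qquad D\le(1-1/R)B. \tag{10}$$
Define the symmetric matrices
$$T=\begin{pmatrix}0&D\\D^T&0\end{pmatrix},\qquad \tilde B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Their eigenvalues are $\pm s_i(D)$ and $\pm s_i(B)$, respectively. The spectral norm is monotone on nonnegative matrices, so $\|T\|_2\le1-1/R$. Since $\zeta<R/(R-1)$, we also have $\zeta\|T\|_2<1$.

Let $t_1\ge\dots\ge t_{2n}$ be the eigenvalues of $T$, and set
$$f(t)=\frac{\max(t,0)^2}{1-\zeta^2t^2}\qquad(|t|<1/\zeta).$$

**Step 1: comparison with a compression of $T$.** Choose positive unit vectors $u,v$ with $Bv=u$ and $B^Tu=v$. Replacing $(x,y)$ by $(ax,y/a)$ for a suitable $a>0$, we may assume $x^Tu=y^Tv$. Put
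$$p=\frac1{\sqrt2}\binom{x}{y},\qquad q=\frac1{\sqrt2}\binom{x}{-y},\qquad e=\binom uv.$$
Then
$$S:=T+pp^T=\tilde B+qq^T.$$
Since $\tilde Be=e$ and $q^Te=0$, we have $Se=e$, that is, $e=(p^Te)(I-T)^{-1}p$. Multiplying by $p^T$ and dividing by $p^Te>0$ shows that
$$w=(I-T)^{-1/2}p$$
is a unit vector.

Let $Q=I-ww^T$. Let $T'$ be the compression of $T$ to $w^\perp$, with eigenvalues $t_1'\ge\dots\ge t_{2n-1}'$. The matrix
$$I-S=(I-T)^{1/2}Q(I-T)^{1/2}$$
has the same eigenvalues as $Q(I-T)Q$. So the eigenvalues of $S$, in decreasing order, are $1,t_1',\dots,t_{2n-1}'$. Because $\tilde B\preceq S$,
$$\rho_i\le t_i'\le1-1/R\qquad(1\le i\le n-1). \tag{11}$$
In particular, $\zeta\rho_1<1$.

**Step 2: the loss caused by compression.** Define $t_*\in[t_{2n},t_1]$ by
$$\frac1{1-\zeta t_*}=w^T(I-\zeta T)^{-1}w. \tag{12}$$
By Cramer's rule in an orthonormal basis containing $w$, the right side equals $\det(I-\zeta T')/\det(I-\zeta T)$. In terms of the increasing function $\ell(t)=-\log(1-\zeta t)$, this says that the vectors
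$$\big(\ell(t_1'),\dots,\ell(t_{2n-1}'),\ell(t_*)\big)\quad\text{and}\quad\big(\ell(t_1),\dots,\ell(t_{2n})\big)$$
have equal sums.

We claim that any $j$ entries of the first vector sum to at most $\sum_{i\le j}\ell(t_i)$. If $\ell(t_*)$ is not among them, this follows from $t_i'\le t_i$. If it is among them, the other $2n-j$ entries sum to at least
$$\sum_{i=j}^{2n-1}\ell(t_i')\ge\sum_{i=j+1}^{2n}\ell(t_i),$$
and the claim follows by subtracting from the common total.

The function $f\circ\ell^{-1}$ is convex, because its derivative at $\ell(t)$ is
$$\frac{f'(t)}{\ell'(t)}=\frac2\zeta\cdot\frac{\max(t,0)}{1+\zeta t}\cdot\frac1{1-\zeta^2t^2},$$
which vanishes for $t\le0$ and increases for $t>0$. Karamata's inequality, (11) and the monotonicity of $f\ge0$ now give
$$\sum_{i=1}^{n-1}f(\rho_i)\le\sum_{i=1}^{2n-1}f(t_i')\le\sum_{i=1}^{2n}f(t_i)-f(t_*). \tag{13}$$

**Step 3: positivity of the resolvent.** The convergent series
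$$M=\sum_{j\ge0}\zeta^{2j}D(D^TD)^j$$
is entrywise nonnegative. Therefore (10) yields
$$\sum_{i=1}^{2n}f(t_i)=\operatorname{Tr}(D^TM)\le(R-1)\,x^TMy.$$
The matrix $T(I-\zeta^2T^2)^{-1}$ has zero diagonal blocks and off-diagonal blocks $M$ and $M^T$. Hence
$$x^TMy=p^TT(I-\zeta^2T^2)^{-1}p=w^T\phi(T)w,\qquad \phi(t)=\frac{t(1-t)}{1-\zeta^2t^2}.$$
In the variable $Y=1/(1-\zeta t)>1/2$, partial fractions give
$$\phi(t)=\frac1{\zeta^2}+\frac{\zeta-1}{2\zeta^2}\,Y-\frac{\zeta+1}{2\zeta^2}\cdot\frac{Y}{2Y-1}.$$
This is concave in $Y$. Apply Jensen's inequality, with weights given by the squared coordinates of $w$ in an orthonormal eigenbasis of $T$. By (12), the mean of $Y$ corresponds to $t=t_*$, so $w^T\phi(T)w\le\phi(t_*)$. Thus
$$0\le\sum_{i=1}^{2n}f(t_i)\le(R-1)\phi(t_*). \tag{14}$$
Since $\phi(t)<0$ for $-1/\zeta<t<0$, this also shows that $t_*\ge0$.

**Step 4: completing the square.** Combine (13) and (14), and use $\zeta^2(R-1)^2=R^2-c^2$:
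$$
\sum_{i=1}^{n-1}f(\rho_i)\le\frac{(R-1)t_*-Rt_*^2}{1-\zeta^2t_*^2}
=\frac{(R-1)^2}{2(R+c)}-\frac{R+c}{2(1-\zeta^2t_*^2)}\Big(t_*-\frac{R-1}{R+c}\Big)^2.
$$
The subtracted term is nonnegative. ∎

*Proof of Theorem 1.* Normalize $s_1(B)=1$, and let $a=\frac1k\sum_{i\le k}\rho_i^2$.

If $k<R$, take $c=k$ in Lemma 7, so that $1-\zeta^2\tau_k^2=2k/(R+k)$. The function $s\mapsto s/(1-\zeta^2s)$ is convex and strictly increasing on $[0,\zeta^{-2})$. By Jensen's inequality,
$$\frac{ka}{1-\zeta^2a}\le\frac{(R-1)^2}{2(R+k)}=\frac{k\tau_k^2}{1-\zeta^2\tau_k^2}.$$
Hence $a\le\tau_k^2$.

If $k\ge R$, discard the denominators on the left side of Lemma 7 and let $c\uparrow R$. This gives $ka\le(R-1)^2/(4R)=k\tau_k^2$.

For the eigenvalues, let $r$ and $l$ be positive right and left Perron vectors of $B$. Put $\Delta=\operatorname{diag}(\sqrt{l_i/r_i})$ and $B'=\Delta B\Delta^{-1}$. Then $B'$ satisfies (4) with the vectors $\Delta x$ and $\Delta^{-1}y$. The positive vector $(\sqrt{l_ir_i})_i$ is an eigenvector of both $B'$ and $B'^T$ with eigenvalue $\lambda_1$. Perron–Frobenius applied to $B'^TB'$ therefore gives $s_1(B')=\lambda_1$. By Weyl's inequality and the first part,
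$$\sum_{i=2}^{k+1}|\lambda_i(B)|^2\le\sum_{i=2}^{k+1}s_i(B')^2\le k\tau_k^2\lambda_1^2.$$

Finally, $A=\mathrm{softmax}(P)\in\mathcal A$ has $\lambda_1=1$, and it satisfies (4) with $x_i=e^{-\alpha}/\sum_je^{P_{ij}}$ and $y=\mathbf 1$. ∎

### B.2 Proof of Theorem 2

The input is measured in the unweighted norm, so the first layer needs its own estimate.

**Lemma 8.** *For every $A\in\mathcal A$, every probability vector $\mu$ and $1\le k\le n-1$,*
$$\sum_{i=1}^ks_i(\sqrt n\,C_\mu A)^2\le k\kappa_k^2.$$

*Proof.* Put $N=k+1$.

**Step 1: reduction to $N$ rows.** The left side equals $n\|C_\mu AV\|_F^2$ for some $V$ with $k$ orthonormal columns. Let $m_i\in\mathbb R^k$ be the rows of $AV$. The probability vectors $\mu'$ with $\sum_i\mu_i'm_i=\sum_i\mu_im_i$ form a polytope defined by nonnegativity and $N$ linear equations. By (9), $\|C_{\mu'}AV\|_F^2$ is linear in $\mu'$ on this polytope. It is therefore maximized at a vertex, and a vertex has at most $N$ nonzero coordinates. Moreover, $\|C_{\mu'}AV\|_F\le\|C_{\mu'}A\|_F$.

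It thus suffices to prove
$$\mathcal V:=n\|C_\mu A\|_F^2\le k\kappa_k^2$$
when $\mu$ is supported within a set of $N$ indices. Sums over $i$ below run over that set.

**Step 2: two estimates for $\mathcal V$.** For $h\in\mathbb R^n$, write $|h|^2=\frac1n\sum_jh_j^2$. Let $A=\mathrm{softmax}(P)$, and define
$$
\xi_{ij}=\frac{e^{P_{ij}+\alpha}-1}{R-1}\in[0,1],\qquad
h_i=\frac{(R-1)\,\xi_i}{1+\frac{R-1}{n}\sum_j\xi_{ij}},\qquad
\delta_i=\frac1n\sum_jh_{ij}.
$$
The $i$-th row of $nA$ is $(1-\delta_i)\mathbf 1+h_i$. Also $0\le h_{ij}\le(R-1)(1-\delta_i)$, so
$$|h_i|^2\le(R-1)\delta_i(1-\delta_i). \tag{15}$$
With $\bar h=\sum_i\mu_ih_i$ and $\bar\delta=\sum_i\mu_i\delta_i$, formula (9) becomes
$$\mathcal V=\sum_i\mu_i\big(|h_i|^2-\delta_i^2\big)-\big(|\bar h|^2-\bar\delta^2\big).$$
Using $|\bar h|^2\ge\bar\delta^2$, then (15) and Jensen's inequality, we get
$$\mathcal V\le(R-1)\bar\delta-R\bar\delta^2. \tag{16}$$
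Since the $h_i$ are nonnegative, we also have $|\bar h|^2\ge\sum_i\mu_i^2|h_i|^2$. This gives
$$\mathcal V\le\sum_i\mu_i(1-\mu_i)|h_i|^2-\sum_i\mu_i(\delta_i-\bar\delta)^2. \tag{17}$$
Finally, with $\epsilon_i=\mu_i-1/N$,
$$\sum_i\mu_i(1-\mu_i)=\frac kN-\sum_i\epsilon_i^2. \tag{18}$$

**Step 3: the three ranges of $k$.**

*Case $k\ge R$.* By (16), $\mathcal V\le(R-1)^2/(4R)=k\kappa_k^2$.

*Case $k\le R-2$.* As a function of $\xi_i\in[0,1]^n$, the quantity $|h_i|$ is a norm divided by a positive affine function. Its sublevel sets are convex, so it is maximized at a vertex of the cube. At a vertex with $j$ ones,
$$|h_i|^2=\frac{nj(R-1)^2}{(n+(R-1)j)^2}\le N\kappa_k^2.$$
Now (17) and (18) give $\mathcal V\le k\kappa_k^2$.

*Case $R-2<k<R$.* Write $\tau=\tau_k=\kappa_k$, so that $\frac{R-1}{2R}<\tau<\frac12$. The right side of (16) decreases for $\bar\delta\ge\frac{R-1}{2R}$. If $\bar\delta\ge\tau$, it is therefore at most $(R-1)\tau-R\tau^2=k\tau^2$.

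Suppose instead that $\bar\delta<\tau$. We have
$$(R-1)\tau(1-\tau)=N\tau^2,\qquad b:=(R-1)(1-2\tau)=\tau(k+2-R)\in(0,2\tau).$$
Bounding the right side of (15) by its tangent line at $\tau$ gives
$$|h_i|^2\le N\tau^2+b(\delta_i-\tau)\le N\tau^2+b(\delta_i-\bar\delta).$$
Insert this in (17), and use (18) and $\sum_i\mu_i(\delta_i-\bar\delta)=0$:
$$
\begin{aligned}
\mathcal V&\le k\tau^2-N\tau^2\sum_i\epsilon_i^2-\sum_i\mu_i\big[b\,\epsilon_i(\delta_i-\bar\delta)+(\delta_i-\bar\delta)^2\big]\\
&\le k\tau^2-N\tau^2\sum_i\epsilon_i^2+\frac{b^2}4\sum_i\mu_i\epsilon_i^2\ \le\ k\tau^2.
\end{aligned}
$$
The last step uses $b^2/4\le\tau^2$ and $\mu_i\le1$. ∎

*Proof of Theorem 2.* Let $\mu^L$ be uniform, and define positive probability vectors backwards by $\mu^{l-1}=A_l^T\mu^l$. Put
$$B_l=\operatorname{diag}\big(\sqrt{\mu^l}\big)\,A_l\,\operatorname{diag}\big(\sqrt{\mu^{l-1}}\big)^{-1}.$$
This matrix satisfies (4), and
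$$B_l\sqrt{\mu^{l-1}}=\sqrt{\mu^l},\qquad B_l^T\sqrt{\mu^l}=\sqrt{\mu^{l-1}}.$$
By Perron–Frobenius, these positive unit vectors are its leading singular vectors, and $s_1(B_l)=1$. Hence
$$B_l^0=B_l-\sqrt{\mu^l}\,\big(\sqrt{\mu^{l-1}}\big)^T$$
has singular values $s_2(B_l),\dots,s_n(B_l),0$. Theorem 1 and AM–GM give $G_k(B_l^0)\le\tau_k$.

Moreover,
$$C_{\mu^l}A_l=B_l^0\,C_{\mu^{l-1}}, \tag{19}$$
since both sides equal $\operatorname{diag}(\sqrt{\mu^l})\big(A_l-\mathbf 1(\mu^{l-1})^T\big)$. Applying (19) for $l=L,\dots,2$ yields
$$\Pi A_L\cdots A_1=B_L^0\cdots B_2^0\,\big(\sqrt n\,C_{\mu^1}A_1\big).$$
By Lemma 8 and AM–GM, the last factor has $G_k\le\kappa_k$. Horn's inequality now proves (5).

Since $A_L\cdots A_1\mathbf 1=\mathbf 1$, we have
$$\mathcal{HC}[X_L]=(\Pi A_L\cdots A_1)\,\mathcal{HC}[X_0]\,W.$$
Horn's inequality gives (6), and the case $k=1$ of (5) gives (7). ∎

### B.3 Proof of Theorem 3

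Put $N=k+1$, and let $\Pi_N$ be the centering projection on $\mathbb R^N$. In both parts, the tokens are divided into equal groups $I_1,\dots,I_N$. Let $U$ be the $n\times N$ matrix whose columns are the normalized indicators of these groups. Then $\Pi U=U\Pi_N$.

**(a)** For $1\le j\le n/N$, choose subsets $J_a\subseteq I_a$ of size $j$, and let $V_j$ have their normalized indicators as columns. Give each row in $I_a$ the logit $\alpha$ on $J_a$ and $-\alpha$ elsewhere. The resulting attention matrix is
$$A^{(j)}=\frac{\mathbf 1\mathbf 1^T+(R-1)\sum_a\mathbf 1_{I_a}\mathbf 1_{J_a}^T}{n+(R-1)j}.$$
Therefore
$$\Pi A^{(j)}=c_j\,U\Pi_NV_j^T,\qquad c_j=\sqrt{\frac{nj}N}\,\frac{R-1}{n+(R-1)j}.$$
For $j=n/N$, we have $c_j=\tau_k$ and
$$A^{(n/N)}=\tfrac1n\mathbf 1\mathbf 1^T+\tau_k\,U\Pi_NU^T.$$
This symmetric matrix gives equality in both parts of Theorem 1.

Some $j\le n/N$ has $c_j=\kappa_k$. If $k>R-2$, take $j=n/N$. If $k\le R-2$, the expression $c_j$ decreases for $j\ge n/(R-1)$. Since the integer $n/N$ is at least $n/(R-1)$, the maximum in Definition 1 occurs at some $j\le n/N$.

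For this $j$, take $A_1=A^{(j)}$ and $A_2=\dots=A_L=A^{(n/N)}$. Since $\Pi A_l=\Pi A_l\Pi$,
$$\Pi A_L\cdots A_1=\kappa_k\tau_k^{L-1}\,U\Pi_NV_j^T.$$
The matrix $U\Pi_NV_j^T$ has exactly $k$ nonzero singular values, all equal to one. This gives equality in (5). For $k=1$, take $d=1$, $W_l=1$ and $X_0=\mathbf 1_{J_1}-\mathbf 1_{J_2}$ to obtain equality in (7).

For (6), take $d=n$, $X_0=I$ and $W_l=I$. Equality holds because $G_k(\Pi)=1$. It remains to realize the logits as dot products. At the first layer, $X_0MX_0^T=M$ can be any matrix.

For $l\ge1$, the matrix $X_l$ is constant on each group, and its $N$ distinct rows are linearly independent. Indeed, restricting the distinct rows of $X_1$ to one column from each $J_a$ gives a positive multiple of the invertible $N\times N$ matrix $\mathbf 1\mathbf 1^T+(R-1)I$. Each later layer multiplies them by another positive multiple of this matrix. Consequently, every logit matrix that is constant on the blocks $I_a\times I_{a'}$ has the form $X_lMX_l^T$. At each layer, take $W_Q=\sqrt d\,M$ and $W_K=I$.

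**(b)** Let $1\le m\le k$, and let $n$ be a common multiple of $N$ and $\binom Nm$. Assign to each token $i$ an $m$-element set $S(i)\subset\{1,\dots,N\}$, using all such sets equally often. Set $E_{ij}=1$ if the group of $j$ belongs to $S(i)$, and $E_{ij}=0$ otherwise. Every row and column of $E$ sums to $nm/N$. Hence
$$A=\frac{\mathbf 1\mathbf 1^T+(R-1)E}{n\big(1+(R-1)m/N\big)}$$
is doubly stochastic, and both $A$ and $A^T$ belong to $\mathcal A$.

Let $K$ be the incidence matrix of $m$-element sets against points, and let $U'$ contain the normalized indicators of the level sets of $S$. With the convention $\binom{N-2}{-1}=0$,
$$
E=\frac{n}{\sqrt{N\binom Nm}}\,U'KU^T,\qquad
K^TK=\binom{N-2}{m-1}I+\binom{N-2}{m-2}\mathbf 1\mathbf 1^T.
$$
It follows that $\Pi E=E\Pi$ has $k$ nonzero singular values, all equal to $\frac nN\sqrt{m(N-m)/k}$. Those of $\Pi A$ therefore equal
$$
\frac{(R-1)\sqrt{m(N-m)/k}}{N+(R-1)m}=\tau_k\,\frac{2\sqrt{y_m}}{1+y_m},\qquad y_m=\frac{Rm}{N-m}.
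$$
Choose $m$ to maximize $2\sqrt{y_m}/(1+y_m)$, and call the maximum $\theta_k$. Since $\Pi A^T=(\Pi A)^T$, alternating $A$ and $A^T$ for $L$ layers gives $k$ singular values equal to $(\theta_k\tau_k)^L$.

As $k>R$, we have $y_1<1<y_k$. Also, for $1\le m<k$,
$$\frac{y_{m+1}}{y_m}=\Big(1+\frac1m\Big)\Big(1+\frac1{N-m-1}\Big)\le4.$$
So some $y_m$ lies in $[1/2,2]$, which gives $\theta_k\ge2\sqrt2/3$. If $m=N/(R+1)$ is an integer, then $y_m=1$. In general, the integer nearest to $N/(R+1)$ gives $y_m\to1$ as $k\to\infty$. ∎

### B.4 Proof of Corollary 4

By Definition 1, $\sigma\tau_k<1$ holds exactly when $k>k_*$. The first claim then follows from (6), which gives
$$s_k(\mathcal{HC}[X_L])\le\frac{\kappa_k}{\tau_k}(\sigma\tau_k)^L\,\|\mathcal{HC}[X_0]\|_2.$$

For the converse, use the groups of Appendix B.3, and let $X\in\{0,1\}^{n\times N}$ be their indicator matrix. Then $\mathcal{HC}[X]=X\Pi_N$ has rank $k$. Choose
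$$\frac{W_QW_K^T}{\sqrt d}=2\alpha I-\alpha\mathbf 1\mathbf 1^T,\qquad W_V=\tau_k^{-1}\Pi_N+\tfrac1N\mathbf 1\mathbf 1^T.$$
The logits are $\alpha$ within groups and $-\alpha$ between groups, so the attention matrix is $A=A^{(n/N)}$. It satisfies
$$AX=X\big(\tau_k\Pi_N+\tfrac1N\mathbf 1\mathbf 1^T\big).$$
Hence $AXW_V=X$, and $\|W_V\|_2=1/\tau_k\le\sigma$. ∎

## C Extension of Theorem 2 to Complete Blocks

*Proof of Proposition 5.* Define the seminorm
$$r(Z)=\sqrt n\,\sup_\mu\|C_\mu Z\|_F,$$
where $\mu$ ranges over positive probability vectors. The uniform choice gives $\|\mathcal{HC}[Z]\|_F\le r(Z)$. By (9),
$$r(ZW)\le\|W\|_2\,r(Z),\qquad r(F_l(Z))\le\sigma_3\,r(Z).$$
For $A\in\mathcal A$, we also have
$$r(AZ)\le\tau_1\,r(Z),\qquad r(AZ)\le\kappa_1\|Z\|_F. \tag{20}$$
The first inequality follows from (19) and $\|B_l^0\|_2\le\tau_1$, whose derivations apply to any positive probability vector $\mu^l$. The second is Lemma 8 with $k=1$.

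We decompose $X_l=Y_l+Z_l$, starting from $Y_0=\mathcal{HC}[X_0]$ and $Z_0=X_0-Y_0$, so that $r(Z_0)=0$. Using the attention matrices of the actual forward pass, define
$$
Z_l'=\beta Z_{l-1}+\sum_hA_{l,h}(Y_{l-1}+Z_{l-1})W_V^{l,h}W_O^{l,h},
$$
$$
Z_l=F_l(Z_l'),\qquad Y_l=F_l(Z_l'+\beta Y_{l-1})-F_l(Z_l').
$$
Then $X_l=Y_l+Z_l$ by (8). The Lipschitz property and (20) give
$$
\|Y_l\|_F\le\sigma_3\beta\|Y_{l-1}\|_F,\qquad
r(Z_l)\le\sigma_3\big[(\beta+\eta\tau_1)\,r(Z_{l-1})+\eta\kappa_1\|Y_{l-1}\|_F\big].
$$
By induction, for $L\ge1$,
$$
\|Y_L\|_F\le\sigma_3^L\beta\,\|Y_0\|_F,\qquad
r(Z_L)\le\sigma_3^L\,\frac{\kappa_1}{\tau_1}\big((\beta+\eta\tau_1)^L-\beta\big)\|Y_0\|_F.
$$
The upper bound follows from $\|\mathcal{HC}[X_L]\|_F\le\|Y_L\|_F+r(Z_L)$.

For sharpness, let $n$ be even and $d=1$. Take $F_l(Z)=\sigma_3Z$, $W_V^{l,h}=\sigma_1$ and $W_O^{l,h}=\sigma_2$, and use identical heads within each layer. If $\beta=0$, the construction of Theorem 3(a) with $k=1$ gives equality.

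If $\beta=1$, use $A^{(n/2)}$ at every layer and the input $\mathbf 1_{I_1}-\mathbf 1_{I_2}$. The gain is exactly $\sigma_3^L(1+\eta\tau_1)^L$. For even $n$ we have $\kappa_1\ge\tau_1$, so the upper bound exceeds this gain by a factor of at most $\kappa_1/\tau_1$. That factor equals one when $R\le3$. ∎
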